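# Private optimization in the non-convex interpolation regime: logarithmic sample complexity and hardness results

Claude

*Autonomous unpublished manuscript*

**Abstract.** On interpolation problems, stochastic gradient methods converge exponentially fast under the Polyak–Łojasiewicz (PL) condition, even without convexity. Known differentially private algorithms for PL losses need a number of samples polynomial in the dimension $d$. We show that under interpolation this cost is computational rather than statistical. For non-convex PL problems with Lipschitz Hessians and fixed conditioning, we give an $(\varepsilon,\delta)$-differentially private algorithm that returns an *exact* global minimizer of the population loss from $O(\log d+\log(1/\delta)/\varepsilon)$ samples, which is optimal. The algorithm traces out the manifold of solutions, certifies every step, and releases the solution of minimum norm. The same method privatizes any learner on any smooth landscape whose interpolating solutions form a connected, non-degenerate set. It takes exponential time, and we prove that in general it must: on a class where polylogarithmically many samples suffice, private algorithms making polynomially many derivative queries have sample complexity $\Theta(\sqrt{d\log(1/\delta)}/\varepsilon)$.

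## 1 Introduction

Given independent samples $S_1,\dots,S_n\sim P$, our goal is to solve

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\mathbb E_P[F(x;S)]\tag{1}$$

under differential privacy (DP). The losses $F(\cdot;s)$ are smooth and nonnegative, but need not be convex. We work in the interpolation regime, in which some parameter makes all of them zero.

Asi, Chadha, Cheng and Duchi [ACCD22] asked whether interpolation can rescue the slow rates of private optimization. For convex losses with quadratic growth, they reduced the private term in the sample complexity for error $\alpha$ to roughly $\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}\log\frac1\alpha$. This is an exponential gain in $\alpha$, but the dependence on the dimension is the same as without interpolation.

The over-parameterized models that motivate interpolation are non-convex, and their dimension is very large. They are usually analyzed through the PL condition, under which non-private stochastic gradient descent converges exponentially at a dimension-free rate [BBM18, VBS19, LZB22].

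If the minimizer were unique, runs on independent data would nearly agree, and standard stability arguments would make them private. Instead, the minimizers form a curved manifold, and the point that a run reaches depends on its data. Nor can we break the tie by taking the minimum-norm empirical minimizer, because the empirical loss may have spurious zeros until $n=\Omega(d)$.

This leaves two questions. Does private non-convex interpolation require polynomially many samples in $d$? If not, can efficient algorithms avoid that cost?

### 1.1 Our contributions

The answer to both questions is no. Let $\kappa$ be the ratio of the smoothness of the sample losses to the PL constant of $f$.

1. **No improvement with few queries** (Section 3). A private algorithm that makes $Q$ queries, to derivatives of any order, needs
$$n=\Omega\left(\frac{\kappa\log(1/\delta)}{\varepsilon}\sqrt{\frac{d}{\log(Q/\delta)}}\right)$$
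samples just to reduce the initial loss by a factor of four.

2. **Exact minimizers from logarithmically many samples** (Section 4). Our main result is a private algorithm that returns the minimum-norm global minimizer of the population loss from
$$n=O\left(\kappa\log d+\kappa^2\Lambda^2\,\frac{\log(1/\delta)}{\varepsilon}\right)$$
samples. Here $\Lambda$ is logarithmic in $\kappa$ and in the Lipschitz constant of the Hessians. It is $O(\log(\kappa d))$ on the hard problems of item 1.

3. **General landscapes** (Section 4.3). The global PL condition serves only to find one solution and to connect it to the others. When the solutions are connected and non-degenerate, any non-private learner can be made private at a cost logarithmic in $d$.

4. **Tightness** (Section 5). For exact minimization, the bound in item 2 is optimal in $d$, $\varepsilon$ and $\delta$. For fixed $\kappa$ and polynomial $Q$, noisy gradient descent matches item 1 up to a constant.

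### 1.2 Related work

Optimal rates for private convex optimization are polynomial in $d$ [BST14, BFTT19, ALD21]. So are the bounds in the work on interpolation and low noise [ACCD22, WLYZ22, AFKT23, CC26]. For non-convex losses, Menart et al. [MUABG24] obtain nearly optimal empirical rates under the PL condition without interpolation. These correspond to about $\sqrt{d/\alpha}/\varepsilon$ samples; see also [LUW24]. Dimension-free bounds are known for generalized linear models [ABGMU22], for gradients concentrated near a subspace [LLH+22], and for random features [BM24]. We assume no such structure.

Menart and Nikolov [MN25] prove polynomial lower bounds on the gradient complexity of private convex optimization. Computational gaps for other private tasks follow from cryptographic or average-case assumptions [BZ16, GH22]. Our lower bound is exponential, and is unconditional in the oracle model. It combines hidden random directions [NY83, CDHS20], a smoothed maximum [Nes05], tracing [BUV14] and group privacy [SU16].

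Our algorithm also uses several known ideas:

- The Hessian of a PL function has a spectral gap at its minimizers [RB24].
- Numerical continuation follows a solution set through its regular points [AG90].
- Stable values can be released privately [DL09, TS13]. We test stability on subsets, in the manner of [KL23, LRSS25].
- Shared randomness can make an approximate answer reproducible [ILPS22].

The new step is to show that a test on the empirical Hessian keeps a continuation on the *population* solution set, however many points it visits.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B(r)$ for the closed ball of radius $r$ about the origin, and $c,C$ for positive universal constants. We identify a sample with its loss function, and $f_{\mathcal S}$ is the average loss on a dataset $\mathcal S$. Throughout, $\varepsilon\in(0,1]$, $\delta,\beta\in(0,1/2]$, $H\ge\lambda>0$ and $\kappa=H/\lambda$.

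For $G\subset\mathbb R^d$, let $\operatorname{mn}(G)$ be the lexicographically first point of least norm in $G$, or $0$ if there is none. If $X$ is nonempty and closed, then

$$\operatorname{mn}(X)\in G\subset X\quad\Longrightarrow\quad \operatorname{mn}(G)=\operatorname{mn}(X).\tag{2}$$

**Definition 1.** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(\mathcal S)\in O)\le e^\varepsilon\mathbb P(M(\mathcal S')\in O)+\delta$ for every event $O$ and all datasets $\mathcal S,\mathcal S'$ differing in one entry.

**Definition 2.** A loss is *$(H,\rho)$-smooth* if it is nonnegative and twice differentiable, and its Hessian is $\rho$-Lipschitz with norm at most $H$.

All sample losses are $(H,\rho)$-smooth, and $f$ is finite. Privacy must hold for every dataset of such losses, interpolating or not.

**Definition 3.** Problem (1) is an *interpolation problem* if $\mathcal X^\star=\{x:f(x)=0\}$ is nonempty. It belongs to the class $\mathcal P=\mathcal P(H,\lambda,\rho,r)$ if $f(0)\le\lambda r^2/2$ and $f$ satisfies the PL condition

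$$\|\nabla f(x)\|^2\ge2\lambda f(x)\qquad\text{for all }x.$$

A convex function with $\lambda$-quadratic growth is PL with constant $\lambda/4$. These classes therefore include the unconstrained problems of [ACCD22] that have Lipschitz Hessians. As in that work, the growth assumption concerns the population loss.

**Definition 4.** A *$Q$-query algorithm* accesses its data only through at most $Q$ adaptive queries. A query $(i,x)$ returns the value and all derivatives of $F(\cdot;s_i)$ at $x$.

We use two standard lemmas, which we prove in Appendix A.

**Lemma 1.** *For a problem in $\mathcal P$, the gradient flow $\phi_t$ of $f$ is $e^{Ht}$-Lipschitz and converges to a point $\phi_\infty(x)\in\mathcal X^\star$, with*

$$\|\phi_t(x)-\phi_\infty(x)\|\le e^{-\lambda t}\sqrt{2f(x)/\lambda}.$$

*Consequently, for all $x$ we have $f(x)\ge\frac\lambda2\operatorname{dist}(x,\mathcal X^\star)^2$ and*

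$$\|\nabla f(x)\|\ge\lambda\operatorname{dist}(x,\mathcal X^\star).\tag{3}$$

**Lemma 2.** *Consider an interpolation problem for which (3) holds in a neighborhood of $\mathcal X^\star$.*

1. *For $x\in\mathcal X^\star$, every nonzero eigenvalue of $\nabla^2f(x)$ is at least $\lambda$.*
2. *For almost every $s$, the following hold simultaneously at all $x\in\mathcal X^\star$: $\nabla F(x;s)=0$, $\nabla^2F(x;s)\succeq0$, and $\ker\nabla^2f(x)\subset\ker\nabla^2F(x;s)$.*

## 3 Hardness of private interpolation with few queries

Without privacy, the numbers of samples and gradients needed to reduce the loss by a constant factor depend only on $\kappa$ (Lemma 4 below). With privacy, one of the two must grow rapidly with the dimension. The proof is in Appendix B.

**Theorem 1.** *Let $\kappa\ge C$, $\rho r\ge\sqrt d\,H$, $\delta\le\varepsilon^2/d$, $Q\ge1$ and $\log(Q/\delta)\le cd$. Suppose that, on every problem in $\mathcal P$, an $(\varepsilon,\delta)$-DP $Q$-query algorithm returns $x$ with $f(x)\le\lambda r^2/8$ with probability at least $1/2$. Then*

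$$n\ge c\,\frac{\kappa\log(1/\delta)}{\varepsilon}\sqrt{\frac d{\log(Q/\delta)}}.$$

When $Q$ is polynomial in $d$, $1/\varepsilon$ and $1/\delta$, this is $\Omega(\kappa\sqrt{d\log(1/\delta)}/\varepsilon)$. Only the final output is required to be private.

In the hard problems, $\mathcal X^\star$ is a smooth hypersurface built from $N$ nearly parallel random directions. A sample of type $j$ steers the optimizer along the $j$th direction. Every point of small loss is unusually well aligned with at least one direction. An algorithm that has no sample of type $j$ needs $e^{\Omega(d/N^2)}$ queries to find a point so aligned with direction $j$. A good output therefore reveals a member of the dataset.

## 4 Exact minimizers from logarithmically many samples

We now remove the limit on computation. The plan is to recover $\operatorname{mn}(\mathcal X^\star)$ exactly. This point does not depend on the sample, so it can be released without adding noise to it.

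The natural estimator, the minimum-norm zero of $f_{\mathcal S}$, fails. Here is an example in the spirit of Feldman [Fel16]. Fix a unit vector $x^\star$ and $2^d$ centers in $\mathbb B(1/4)$ at mutual distance at least $1/8$. Let $\varphi:\mathbb R^d\to[0,1]$ be a smooth radial bump of radius $1/16$ with $\varphi(0)=1$. A sample $s$ contains each center independently with a small constant probability, and

$$F(x;s)=\tfrac12\|x-x^\star\|^2\Big(1-\sum_{z\in s}\varphi(x-z)\Big).$$

This problem lies in $\mathcal P$ with dimension-free parameters. For $n\le cd$, some center belongs to every sample with high probability. The minimum-norm zero of $f_{\mathcal S}$ then lies in $\mathbb B(1/4)$ and has constant population loss.

We must therefore tell true zeros from spurious ones, with far too few samples for uniform convergence. Section 4.1 does this, Section 4.2 gives the private algorithm, and Section 4.3 treats general landscapes.

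### 4.1 Certified continuation

We start near one true solution and explore outward. We step only on points where the empirical Hessian has a spectral gap.

> **Algorithm 1: Certified continuation**
>
> **Input:** dataset $\mathcal S$, starting point $\hat x$, step length $\ell$, tolerance $\eta\ge0$, search set $\Gamma\subset\mathbb R^d$.
>
> 1. Call $y\in\Gamma$ *regular* if $\|\nabla f_{\mathcal S}(y)\|\le H\eta$ and $\nabla^2f_{\mathcal S}(y)$ has no eigenvalue in $(\lambda/8,3\lambda/8)$.
> 2. **Return** the set $G$ of regular points reachable from $\hat x$ by finitely many steps of length at most $\ell$, each landing on a regular point.

A *chain of length $W$* from $\hat x$ to $w_W$ is a sequence $w_0,\dots,w_W\in\mathcal X^\star$ with $\|w_0-\hat x\|\le\ell/2$ and $\|w_i-w_{i-1}\|\le\ell/2$ for all $i$.

**Proposition 1.** *Consider an interpolation problem for which (3) holds within distance $2\ell$ of $\mathcal X^\star$. Let $\rho\ell\le\lambda/(40\kappa)$ and $\eta\le\ell/(8\kappa^2)$. Fix $\hat x$ and a chain $w_0,\dots,w_W$ from it, with each $w_i$ within $\eta$ of a point of $\Gamma$. If $\mathcal S\sim P^m$, then with probability at least $1-(W+1)de^{-m/(8\kappa)}$:*

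1. *every point of $G$ is within $8\kappa^2\eta$ of $\mathcal X^\star$;*
2. *some point of $G$ is within $\eta$ of $w_W$.*

The algorithm does not know the chain, and it may explore exponentially many other routes. Those routes need no union bound, because the next lemma controls them deterministically.

Write $A_x=\nabla^2f(x)$ and $B_x=\nabla^2f_{\mathcal S}(x)$. For $x\in\mathcal X^\star$, let $\Pi_x$ be the orthogonal projection onto the range of $A_x$. We work on the probability-one event from Lemma 2, on which

$$\nabla f_{\mathcal S}(x)=0\quad\text{and}\quad B_x=\Pi_xB_x\Pi_x\succeq0\qquad\text{for all }x\in\mathcal X^\star.\tag{4}$$

Call $x\in\mathcal X^\star$ *faithful* if $B_x\succeq\frac\lambda4\Pi_x$.

**Lemma 3.** *Under the conditions of Proposition 1, let $x$ be faithful and let $y$ be regular, with $\|y-x\|\le2\ell$. Let $y'$ be a point of $\mathcal X^\star$ nearest to $y$. Then $\|y-y'\|\le8\kappa^2\eta$, and $y'$ is faithful.*

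*Proof.* Put $v=y-y'$ and $\tau=4\rho\ell\le\lambda/(10\kappa)$. Since $\|v\|\le2\ell$, the segment $[y',y]$ lies within $4\ell$ of $x$. On this segment, both Hessians are within $\tau$ of their values at $x$.

Both gradients vanish at $y'$. Integrating along the segment and using (3) and (4) gives

$$\tfrac\lambda4\|\Pi_xv\|\le\|B_xv\|\le H\eta+\tau\|v\|,\qquad \lambda\|v\|\le\|\nabla f(y)\|\le H\|\Pi_xv\|+\tau\|v\|.$$

Hence $\lambda\|v\|\le4\kappa H\eta+5\kappa\tau\|v\|$. As $5\kappa\tau\le\lambda/2$, we obtain $\|v\|\le8\kappa^2\eta$.

Let $k=\operatorname{rank}A_x$. Neither $A_x$ nor $A_{y'}$ has an eigenvalue in $(0,\lambda)$, and they differ by at most $\lambda/10$. By Weyl's inequality, $\operatorname{rank}A_{y'}=k$. If $k=0$, we are done.

Otherwise, let $\mu_k$ denote the $k$th largest eigenvalue. Since $x$ is faithful,

$$\mu_k(B_y)\ge\lambda/4-\lambda/10>\lambda/8.$$

Regularity of $y$ improves this to $\mu_k(B_y)\ge3\lambda/8$. Therefore

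$$\mu_k(B_{y'})\ge3\lambda/8-\lambda/10\ge\lambda/4.$$

By (4), $B_{y'}$ is supported on the $k$-dimensional range of $\Pi_{y'}$. Thus $y'$ is faithful. ∎

*Proof of Proposition 1.* Apply the matrix Chernoff bound (Appendix A.2) on the range of each $\Pi_{w_i}$. With the stated probability, $B_{w_i}\succeq\frac\lambda2\Pi_{w_i}$ for all $i$. Assume this event.

The point $\hat x$ is within $\ell$ of the faithful point $w_0$. A step from any point within $\ell$ of a faithful point lands within $2\ell$ of that faithful point. By Lemma 3, it then lands within $8\kappa^2\eta\le\ell$ of a faithful point. Induction on the number of steps proves item 1.

For item 2, choose $y_i\in\Gamma$ within $\eta$ of $w_i$. Then $\|\nabla f_{\mathcal S}(y_i)\|\le H\eta$. The eigenvalues of $B_{y_i}$ are within $\rho\eta\le\lambda/40$ of $\{0\}\cup[\lambda/2,\infty)$, so $y_i$ is regular. The steps of $\hat x,y_0,\dots,y_W$ have length at most $\ell/2+2\eta\le\ell$. Hence $y_W\in G$. ∎

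### 4.2 The private algorithm

We need two more components. The first finds a starting point. It uses the observation of [ACCD22] that sample gradients shrink near an interpolating solution. Here we run it without noise; the noisy version is used in Section 5.

> **Algorithm 2: Gradient descent with shrinking clipping**
>
> **Input:** $T$ disjoint batches of size $b$, noise level $\nu\ge0$.
>
> 1. Set $x_0=0$ and $r_t=r(1-\frac1{2\kappa})^{t/2}$.
> 2. For $t=0,\dots,T-1$, clip the gradients of batch $t$ at $x_t$ to norm $Hr_t$. Let $g_t$ be their average plus $\mathsf N(0,(\nu Hr_t/b)^2I)$ noise. Set $x_{t+1}=x_t-g_t/H$.
> 3. **Return** $x_T$.

**Lemma 4.** *Let $b\ge C\kappa\big(\log(2T/\beta)+\nu\sqrt{d+\log(2T/\beta)}\big)$. On any problem in $\mathcal P$, with probability at least $1-\beta$,*

$$f(x_T)\le\tfrac12\lambda r^2e^{-T/(2\kappa)}\qquad\text{and}\qquad\|x_T\|\le8\sqrt\kappa\,r.$$

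*For $\nu=3\sqrt{\log(2/\delta)}/\varepsilon$, Algorithm 2 is $(\varepsilon,\delta)$-DP.*

The second component releases the answer of an estimator when that answer is stable.

> **Algorithm 3: Release by unanimity**
>
> **Input:** a deterministic estimator $\mathcal A$ on $m$ samples, and $n=m+2k$ samples, where $k=1+\lceil\log(4/(\delta\beta))/\varepsilon\rceil$.
>
> 1. Call $J\subset[n]$ *unanimous* if $|J|\ge m$ and $\mathcal A$ gives the same answer on all $m$-element subsets of $J$, each read in index order.
> 2. Let $J$ be the first unanimous set of maximum size. Draw $Z\sim\mathrm{Laplace}(1/\varepsilon)$.
> 3. If $|J|+Z>m+k+1+\log(1/\delta)/\varepsilon$, **return** the common answer on $J$. Otherwise **return** $0$.

**Lemma 5.** *Algorithm 3 is $(\varepsilon,\delta)$-DP. Suppose that $\mathbb P(\mathcal A(S_1,\dots,S_m)\ne x)\le e^{-(m-a_0)/a_1}$, where $a_0\ge0$, $a_1\ge1$ and $m\ge2a_0+6a_1k\log(4a_1)$. Then the algorithm returns $x$ with probability at least $1-\beta/2$.*

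To assemble these components, set

$$\ell=\min\Big\{r,\frac\lambda{40\kappa\rho}\Big\},\qquad T=\Big\lceil4\kappa\log\frac{4r}\ell\Big\rceil,\qquad\Lambda=\log\Big(e\kappa\Big(1+\frac{\rho r}\lambda\Big)\Big).$$

The estimator $\mathcal A$ runs Algorithm 2 with $\nu=0$ on half of its samples. It runs Algorithm 1 on the other half, with $\hat x=x_T$, $\eta=0$ and $\Gamma=\mathbb B(18\kappa r)$, and returns $\operatorname{mn}(G)$. Our private algorithm is Algorithm 3 applied to $\mathcal A$. Appendix C proves Lemmas 4 and 5 and the following theorem.

**Theorem 2.** *There is a sample size*

$$n=O\left(\kappa\log d+\kappa^2\Lambda^2\,\frac{\log(1/(\delta\beta))}\varepsilon\right)$$

*for which the following hold.*

1. *The algorithm above is $(\varepsilon,\delta)$-DP. On every problem in $\mathcal P$, it returns the global minimizer $\operatorname{mn}(\mathcal X^\star)$ with probability at least $1-\beta$.*
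2. *For every $\alpha>0$, there is an $(\varepsilon,\delta)$-DP algorithm making $\exp(O(n)+\widetilde O(d))$ gradient and Hessian queries that, on every problem in $\mathcal P$, returns $x$ with $f(x)\le\alpha$ with probability at least $1-\beta$.*

*Here $\widetilde O$ hides logarithms of $d$, $\kappa$, $1+\rho r/\lambda$, $1+Hr^2/\alpha$ and $1/\beta$.*

Item 1 uses unrestricted access to the sample losses. Item 2 works in the oracle model of Theorem 1, and its sample size is still independent of $\alpha$.

**Remark 1.** The proof uses smoothness and the PL condition only on a ball of radius $O(\kappa r)$. The theorem therefore also applies under local PL conditions of the kind studied in [LZB22], provided that they hold for the population loss on such a ball.

### 4.3 Beyond the PL condition

Proposition 1 requires no growth away from the solutions. We can thus allow arbitrary local minima elsewhere, and replace Algorithm 2 with any learner that works. The only global requirement is connectivity of the solutions, a quantitative form of the mode connectivity observed in neural networks [GIP+18].

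**Theorem 3.** *Consider an interpolation problem for which (3) holds within distance $2\ell$ of $\mathcal X^\star$, where $\rho\ell\le\lambda/(40\kappa)$. Let $\mathcal M$ be $\mathcal X^\star$, or a closed subset of it at distance more than $2\ell$ from the remainder.*

*Suppose that a learner uses $m_0$ samples and, with probability at least $0.9$, comes within $\ell/4$ of a point joined to $\operatorname{mn}(\mathcal M)$ by a path in $\mathcal M$ of length at most $L$. Then an $(\varepsilon,\delta)$-DP algorithm, using the learner as a black box, returns $\operatorname{mn}(\mathcal M)$ with probability at least $1-\beta$ from*

$$n=O\left(\Big(m_0+\kappa\log\big(d(2+L/\ell)\big)\Big)\frac{\log(1/(\delta\beta))}\varepsilon\right)$$

*samples.*

*Proof.* Split the data into blocks of size $m_0+C\kappa\log(d(2+L/\ell))$. In each block, run the learner. Then run Algorithm 1 from its output on the remaining samples, with $\eta=0$ and $\Gamma=\mathbb R^d$. The block votes for $\operatorname{mn}(G)$.

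The path supplies a chain of length $\lceil2L/\ell\rceil$. By Proposition 1, $\operatorname{mn}(\mathcal M)\in G\subset\mathcal X^\star$ with probability at least $0.8$. On this event, each step of Algorithm 1 lands in $\mathcal X^\star$ and, by induction, within $2\ell$ of $\mathcal M$. Hence $G\subset\mathcal M$, and by (2) the vote is $\operatorname{mn}(\mathcal M)$.

By Hoeffding's inequality, the plurality of $m$ votes is wrong with probability at most $e^{-m/6}$. Apply Lemma 5 with the votes as data, $a_0=0$ and $a_1=6$. For fixed random seeds, changing one sample changes at most one vote, so the result is private. ∎

## 5 Optimality

Both terms in Theorem 2 are needed, already for quadratic losses. The proof, in Appendix D, uses standard arguments.

**Proposition 2.** *Let $\kappa\ge2$, $d\ge4$ and $\delta\le\varepsilon^2/4$. An $(\varepsilon,\delta)$-DP algorithm that returns a point of $\mathcal X^\star$ with probability at least $1/2$ on every problem in $\mathcal P$ needs*

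$$n=\Omega\big(\kappa\log d+\kappa\log(1/\delta)/\varepsilon\big).$$

For fixed $\kappa\ge2$ and fixed $\rho r/\lambda$, the sample complexity of exact private minimization is therefore $\Theta(\log d+\log(1/\delta)/\varepsilon)$.

Theorem 1, Theorem 2(2) and Lemma 4 together give the following separation.

**Corollary 1.** *Fix a sufficiently large constant $\kappa$. Let $\rho r/H=\sqrt d$, $\varepsilon=1$ and $\delta=d^{-2}$. Consider finding $x$ with $f(x)\le\lambda r^2/8$, with probability at least $2/3$, on $\mathcal P$.*

1. *Without privacy, $O(1)$ samples and queries suffice.*
2. *With privacy and polynomially many queries, the sample complexity is $\Theta(\sqrt{d\log d})$.*
3. *With privacy and $e^{\widetilde O(d)}$ queries, $O(\log^3d)$ samples suffice. Any private algorithm using $\operatorname{polylog}(d)$ samples needs $e^{d/\operatorname{polylog}(d)}$ queries.*

Three questions remain open. The private terms in Theorem 2 and Proposition 2 differ by a factor $\kappa\Lambda^2$. We do not know whether Theorem 2 has an analogue for non-convex losses that only have Lipschitz gradients. Finally, Theorem 1 does not rule out better efficient algorithms when $\rho r/H$ is constant.

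## A Results from previous work

### A.1 Proofs of Lemmas 1 and 2

See [RB24] for the history of these arguments.

*Lemma 1.* The Lipschitz bound is Grönwall's inequality. Along the flow, while $f>0$,

$$\frac{d}{dt}f\le-2\lambda f,\qquad\frac d{dt}\sqrt{2f/\lambda}=-\frac{\|\nabla f\|^2}{\sqrt{2\lambda f}}\le-\|\nabla f\|.$$

The length of the trajectory after time $t$ is therefore at most $e^{-\lambda t}\sqrt{2f(x)/\lambda}$. Taking $t=0$ gives quadratic growth. Combining quadratic growth with the PL condition gives (3). ∎

*Lemma 2.* Let $v$ be a unit eigenvector of $A_x=\nabla^2f(x)$ with eigenvalue $\mu>0$. For small $t>0$, let $x+w$ be a point of $\mathcal X^\star$ nearest to $x+tv$. Then $\|w\|\le2t$ and $\nabla f(x+w)=0$, so $\|A_xw\|=O(t^2)$ and $\langle v,w\rangle=O(t^2)$. Thus $\operatorname{dist}(x+tv,\mathcal X^\star)\ge t-O(t^2)$. Letting $t\to0$ in (3) gives $\mu\ge\lambda$.

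Almost every loss vanishes on a fixed countable dense subset of $\mathcal X^\star$, and hence on all of $\mathcal X^\star$. These points minimize the loss, which gives the first two claims of item 2. For $y$ near $\mathcal X^\star$,

$$\|\nabla F(y;s)\|\le H\operatorname{dist}(y,\mathcal X^\star)\le\kappa\|\nabla f(y)\|.$$

Take $y=x+tv$ for arbitrary $v$ and let $t\to0$. This yields $\|\nabla^2F(x;s)v\|\le\kappa\|A_xv\|$. ∎

### A.2 Concentration and privacy tools

**Matrix Chernoff** [Tro12]. Take $m$ i.i.d. positive semidefinite matrices of dimension at most $d$, with norm at most $H$ and mean at least $\lambda I$. Their average is at least $\frac\lambda2I$ with probability at least $1-de^{-m\lambda/(8H)}$.

**Vector Bernstein** [Pin94]. Take $b$ i.i.d. vectors with norm at most $K$ and second moment at most $V$. With probability at least $1-\beta$, their average is within $C\big(\sqrt{V\log(2/\beta)/b}+K\log(2/\beta)/b\big)$ of its mean.

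**Spherical caps.** If $v$ is uniform on the unit sphere of $\mathbb R^k$ and $\|u\|\le1$, then $\mathbb P(|\langle u,v\rangle|\ge t)\le2e^{-kt^2/2}$.

**Gaussian mechanism** [DR14]. Adding Gaussian noise of standard deviation at least $K\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each coordinate of a statistic with $\ell_2$ sensitivity $K$ is $(\varepsilon,\delta)$-DP.

**Group privacy.** If $M$ is $(\varepsilon,\delta)$-DP and $\mathcal S,\mathcal S'$ differ in $K$ entries, iterating Definition 1 gives

$$\mathbb P(M(\mathcal S)\in O)\le e^{\varepsilon K}\big(\mathbb P(M(\mathcal S')\in O)+\delta/\varepsilon\big).\tag{5}$$

We use this with $K\sim\mathrm{Binomial}(n,p)$, for which $\mathbb Ee^{\varepsilon K}\le e^{2\varepsilon np}$.

## B Proofs from Section 3

Fix $\gamma=1/200$, $\tau=\gamma^2/60$ and an integer $N$ with $2\le N\le\sqrt d/8$. For $y\in\mathbb R^N$, let $\bar y_{-j}$ be the average of the coordinates other than the $j$th.

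### B.1 A smooth maximum that ignores small coordinates

Let $\Sigma_N$ be the probability simplex. Define

$$\psi_0(y)=\max_{w\in\Sigma_N}\Big\{\langle w,y\rangle-\frac\tau2\|w\|^2\Big\},\qquad\psi(y)=\mathbb E\,\psi_0\Big(y+\frac\tau NV\Big).$$

Here the coordinates of $V$ are independent, with density proportional to $e^{-1/(1-t^2)}$ on $(-1,1)$.

**Lemma 6.** *The function $\psi$ is infinitely differentiable and has the following properties.*

1. *$\psi(y+t\mathbf 1)=\psi(y)+t$, $\ |\psi(y)-\max_jy_j|\le\tau$, and $\nabla\psi(y)\in\Sigma_N$.*
2. *$\|\nabla^2\psi\|\le C$ and $\|\nabla^3\psi\|\le CN$.*
3. *On the open set $U_j=\{y:y_j<\bar y_{-j}-6\tau/N\}$, it equals the function $\psi^{-j}$ obtained by imposing $w_j=0$ in the maximum. This function does not depend on $y_j$.*

*Proof.* Item 1 follows from the definition.

The gradient $\nabla\psi_0(y)$ is the projection of $y/\tau$ onto $\Sigma_N$, so it is $1/\tau$-Lipschitz. This bounds $\nabla^2\psi$. Let $\varphi$ be the density of $\tau V/N$ and let $v$ be a unit vector. The coordinates of $\nabla\log\varphi$ are independent and centered, with variance at most $CN^2$. By Cauchy–Schwarz, $\|\partial_v\varphi\|_{L^1}\le CN$. Hence $\partial_v\nabla\psi=\nabla\psi_0*\partial_v\varphi$ is $CN$-Lipschitz.

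For item 3, the maximizer at a point $y'$ has $w_i=(y'_i-\mu)_+/\tau$, where

$$\tau=\sum_i(y_i'-\mu)_+\ge(N-1)(\bar y'_{-j}-\mu).$$

Thus $w_j=0$ whenever $y'_j\le\bar y'_{-j}-\tau/(N-1)$. This holds for $y'=y+\tau V/N$ with $y\in U_j$, because the shift changes $y_j-\bar y_{-j}$ by at most $2\tau/N$. ∎

### B.2 The hard problems

Draw a uniformly random orthonormal system $\theta,\xi_1,\dots,\xi_N$ in $\mathbb R^d$, and set $z_j=\theta+\gamma\xi_j$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[3/8,\infty)$, and has $|\chi'|\le10$. For $\|u\|\le1$, put

$$y_j(u)=\langle u,z_j\rangle,\qquad q(u)=\psi(y(u)),\qquad q_i=y_i+\chi(y_i)(q-y_i).$$

As in [CDHS20], we handle unbounded queries by mapping $\mathbb R^d$ into a ball. Let $R(x)=\sqrt{1+\|x\|^2}$ and $u(x)=x/R(x)$, and define

$$h_i(x)=R(x)\big(q_i(u(x))-\tfrac12\big),\qquad F_i(x)=\tfrac12h_i(x)^2.$$

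A sample equals each $F_i$ with probability $p/N$. With probability $1-p$ it is the zero function.

**Lemma 7.** *This problem lies in $\mathcal P(H_0,\,p/256,\,H_0N,\,8)$ for a universal constant $H_0$. If $f(x)\le p/32$, then $\langle u(x),\theta\rangle>1/5$.*

*Proof.* *Smoothness.* Let $\Xi$ be the matrix with rows $\xi_j$, so that $\|\Xi\|=1$. By Lemma 6, $q(u)=\langle u,\theta\rangle+\psi(\gamma\Xi u)$. Hence

$$|q-\langle u,\theta\rangle|\le2\gamma,\qquad|q-y_i|\le3\gamma,\qquad\|\nabla q-\theta\|\le\gamma.$$

Writing $q_i=\langle u,\theta\rangle+e_i$, we get $|e_i|\le2\gamma$ and $\|\nabla e_i\|\le32\gamma$. The second and third derivatives of $q_i$ have norms at most $C$ and $CN$.

We have $u=\nabla R$ and $\|\nabla^kR\|\le CR^{1-k}$ for $k\le4$. The chain rule gives

$$|h_i|\le CR,\qquad\|\nabla h_i\|\le C,\qquad\|\nabla^2h_i\|\le C/R,\qquad\|\nabla^3h_i\|\le CN/R^2.$$

Therefore $F_i$ is $(H_0,H_0N)$-smooth.

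*The PL condition.* We have

$$\nabla h_i=\theta-u/2+e_iu+(I-uu^\top)\nabla e_i,$$

so $\langle\nabla h_i,\theta\rangle\ge1/2-34\gamma\ge1/4$.

Let $h=R\,(q-1/2)$. If $y_i\ge3/8$, then $h_i=h$. Otherwise $1/2-q\ge0.11$ and $|q_i-q|\le0.015$. In both cases, $h_i$ equals $h$ times a factor in $[1/2,2]$. Thus $f\le2ph^2$, while

$$\|\nabla f\|\ge\Big|\frac pN\sum_ih_i\langle\nabla h_i,\theta\rangle\Big|\ge\frac{p|h|}8.$$

It follows that $\|\nabla f\|^2\ge pf/128$. Also $f(0)=p/8$, which equals $\lambda r^2/2$ for $\lambda=p/256$ and $r=8$.

*Points of small loss.* If $\langle u,\theta\rangle\le1/5$, then $q_i\le0.21$ for every $i$. Hence $f\ge p(0.29)^2/2>p/32$. ∎

Let $E_j$ be the span of $\{z_i:i\ne j\}$, and let $\bar z_{-j}$ be the average of these vectors. Since $\langle z_i,z_k\rangle=1+\gamma^2\mathbf 1\{i=k\}$, the projection of $z_j$ onto $E_j$ is $a\bar z_{-j}$, where $a=\frac{N-1}{N-1+\gamma^2}$. Thus

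$$z_j=a\bar z_{-j}+\gamma'v_j,\qquad(\gamma')^2=1+\gamma^2-a\le2\gamma^2,$$

for a unit vector $v_j\in E_j^\perp$. By rotational invariance, $v_j$ is uniform on the unit sphere of $E_j^\perp$ given $(z_i)_{i\ne j}$.

Say that $x$ *exposes* $j$ if $|\langle u(x),v_j\rangle|\ge\gamma/(20N)$. For $i\ne j$, let $F_i^{-j}$ be $F_i$ with $\psi$ replaced by $\psi^{-j}$. These losses obey the same smoothness bounds, and they depend only on $(z_k)_{k\ne j}$.

**Lemma 8.**

1. *Every $x$ with $\langle u(x),\theta\rangle>1/5$ exposes some $j$.*
2. *If $x$ does not expose $j$, then $F_i=F_i^{-j}$ in a neighborhood of $x$, for all $i\ne j$.*

*Proof.* Suppose that $\langle u,\theta\rangle>1/5$ and that $x$ does not expose $j$. Then $\bar y_{-j}\ge0.195$. Since $1-a\ge\gamma^2/N$,

$$y_j-\bar y_{-j}=-(1-a)\bar y_{-j}+\gamma'\langle u,v_j\rangle\le-\Big(0.195-\frac{\sqrt2}{20}\Big)\frac{\gamma^2}N<-\frac{6\tau}N.$$

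So $y\in U_j$. This cannot hold for every $j$, because $\sum_j(y_j-\bar y_{-j})=0$. That proves item 1. By Lemma 6, it also proves item 2 when $\langle u,\theta\rangle>1/5$.

If instead $\langle u,\theta\rangle\le1/5$, then every $y_i$ is below $1/4$ near $x$. There $\chi(y_i)=0$, and $\psi$ plays no role. ∎

### B.3 Proof of Theorem 1

Take $p=256H_0/\kappa$, which is at most $1$ for $\kappa\ge C$. Rescaling the argument and the values of the losses preserves $\kappa$ and $\rho r/H$. Our construction has $\rho r/H=8N\le\sqrt d$. We may therefore assume that the algorithm $M$ succeeds on these problems. By Lemmas 7 and 8,

$$\frac12\le\sum_{j=1}^N\mathbb P\big(M(\mathcal S)\text{ exposes }j\big).\tag{6}$$

Fix $j$, and condition on the types of the $n$ samples. The types are independent of the orthonormal system. Let $K_j$ count the samples equal to $F_j$, and let $\mathcal S'$ replace them with zero functions. Let $\mathcal S''$ further replace every remaining $F_i$ with $F_i^{-j}$.

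Given $(z_i)_{i\ne j}$, the queries and output of $M$ on $\mathcal S''$ are independent of $v_j$. Also $\dim E_j^\perp\ge d/2$. By the spherical cap bound, the probability that any of these points exposes $j$ is at most

$$2(Q+1)e^{-c_1d/N^2},\qquad c_1=\gamma^2/1600.$$

If none of them does, then by Lemma 8 the runs on $\mathcal S'$ and $\mathcal S''$ with the same coins are identical.

Choose $N=\big\lfloor\sqrt{c_1d/\log(4Q/\delta)}\big\rfloor$. The hypotheses ensure that $2\le N\le\sqrt d/8$. With this choice, $M(\mathcal S')$ exposes $j$ with probability at most $\delta$.

Now apply (5) for each fixed orthonormal system. Average over the system, and then over $K_j\sim\mathrm{Binomial}(n,p/N)$. This gives

$$\mathbb P\big(M(\mathcal S)\text{ exposes }j\big)\le\frac{2\delta}\varepsilon\,e^{2\varepsilon np/N}.$$

Substituting into (6) and using $\delta\le\varepsilon^2/d$, we obtain

$$e^{2\varepsilon np/N}\ge\frac\varepsilon{4N\delta}\ge\delta^{-1/2}.$$

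Hence $n\ge N\log(1/\delta)/(4p\varepsilon)$, which is the claimed bound. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 4

Each sample enters one clipped average, whose sensitivity is $2Hr_t/b$. Privacy follows from the Gaussian mechanism and post-processing.

For accuracy, we show by induction that $f(x_t)\le\lambda r_t^2/2$. Assume this holds at time $t$. Then $\operatorname{dist}(x_t,\mathcal X^\star)\le r_t$. The sample gradients therefore have norm at most $Hr_t=\kappa\cdot\lambda r_t$ almost surely, and none is clipped. A nonnegative $H$-smooth loss satisfies $\|\nabla F\|^2\le2HF$, so their second moment is at most $\kappa(\lambda r_t)^2$.

Put $e_t=g_t-\nabla f(x_t)$. By the vector Bernstein inequality and the Gaussian tail bound, our choice of $b$ gives $\|e_t\|\le\lambda r_t/2$ with conditional probability at least $1-\beta/T$. On that event,

$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{2H}+\frac{\|e_t\|^2}{2H}\le\Big(1-\frac1\kappa+\frac1{4\kappa}\Big)\frac{\lambda r_t^2}2\le\frac{\lambda r_{t+1}^2}2.$$

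On the same event, $\|x_{t+1}-x_t\|\le2r_t/\sqrt\kappa$. Since $\sum_tr_t\le4\kappa r$, a union bound over $t$ gives both claims. ∎

### C.2 Proof of Lemma 5

*Privacy.* Let $u(\mathcal S)\ge m$ be the maximum size of a unanimous set. Suppose that $\mathcal S$ and $\mathcal S'$ differ at index $i$. Deleting $i$ from a unanimous set of size greater than $m$ leaves a set that is unanimous for both datasets, with the same answer. So $u$ has sensitivity one, and the test in step 3 is $\varepsilon$-DP.

Any two subsets of $[n]$ of size at least $m+k$ share at least $m$ indices. Hence, if $u(\mathcal S)\ge m+k+1$, the two datasets have the same candidate answer, and the output is the same function of the test result for both. If $u(\mathcal S)\le m+k$, the test passes on $\mathcal S$ with probability at most $\delta$. Definition 1 holds in both cases.

*Accuracy.* We have $n\le2m$, and $\log(et)\le t/(4a_1)+\log(4a_1)$ for all $t>0$. Therefore

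$$\log\binom nm\le2k\log\frac{en}{2k}\le\frac m{2a_1}+2k\log(4a_1).$$

By a union bound, all $m$-element subsets give the answer $x$, except with probability at most $e^{-k}\le\beta/4$. In that case $u(\mathcal S)=m+2k$, and the test fails with probability at most $\beta/4$. ∎

### C.3 Short chains

The gradient flow connects the solutions to one another. The next lemma makes this quantitative.

**Lemma 9.** *For a problem in $\mathcal P$, any two points of $\mathcal X^\star\cap\mathbb B(9\sqrt\kappa\,r)$ are the endpoints of a sequence $w_0,\dots,w_W\in\mathcal X^\star\cap\mathbb B(18\kappa r)$ with steps of length at most $\ell/2$ and $\log(W+1)\le C\kappa\Lambda$.*

*Proof.* Let $D=9\sqrt\kappa\,r$ and $J=8\sqrt\kappa D/\ell$, so that $\log J\le C\Lambda$. Every $x$ on the segment between the two points is within $D$ of $\mathcal X^\star$. Hence $\sqrt{2f(x)/\lambda}\le\sqrt\kappa D$.

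Take $t=(\log J)/\lambda$. By Lemma 1, $\phi_t$ is $J^\kappa$-Lipschitz, and $\|\phi_t(x)-\phi_\infty(x)\|\le\ell/8$ on the segment.

Divide the segment into $W=\lceil8DJ^\kappa/\ell\rceil$ equal parts, and let $w_i$ be the images of the division points under $\phi_\infty$. Consecutive images are within $\ell/8+\ell/4+\ell/8=\ell/2$ of each other. Their norms are at most $D+\sqrt\kappa D\le18\kappa r$. Finally, $W\le J^{\kappa+1}+1$. ∎

### C.4 Proof of Theorem 2

Fix a target $w\in\mathcal X^\star\cap\mathbb B(3r)$, a tolerance $\eta\le\ell/(8\kappa^2)$ and an $\eta$-net $\Gamma$ of $\mathbb B(18\kappa r)$. For $\eta=0$, the net is the ball itself. Run Algorithm 2 with $\nu=0$ on half of $m$ samples, and Algorithm 1 from $x_T$ on the other half. We claim that

$$\operatorname{dist}(y,\mathcal X^\star)\le8\kappa^2\eta\ \text{ for all }y\in G,\qquad\|y-w\|\le\eta\ \text{ for some }y\in G,\tag{7}$$

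except with probability at most $e^{-(m-a_0)/a_1}$, where

$$a_0=C(\kappa\log d+\kappa^2\Lambda^2),\qquad a_1=C\kappa^2\Lambda.$$

To see this, fix a failure probability $\beta'$ and note that $T\le C\kappa\Lambda$. By Lemmas 4 and 1, $CT\kappa\log(4T/\beta')$ samples ensure, with probability at least $1-\beta'/2$, that

$$\operatorname{dist}(x_T,\mathcal X^\star)\le\ell/4\qquad\text{and}\qquad\|x_T\|\le8\sqrt\kappa\,r.$$

Choose $w_0\in\mathcal X^\star$ within $\ell/2$ of $x_T$. Taking it from a fixed countable dense subset of $\mathcal X^\star$ makes this choice measurable. Lemma 9 joins $w_0$ to $w$ by a chain, which is independent of the second half of the samples. By Proposition 1, a further $C\kappa(\log d+\kappa\Lambda+\log(1/\beta'))$ samples give (7), except with probability $\beta'/2$. This proves the claim.

*Item 1.* Take $\eta=0$ and $w=\operatorname{mn}(\mathcal X^\star)$, which has norm at most $r$ by Lemma 1. Then (7) reads $w\in G\subset\mathcal X^\star$. By (2), the estimator returns $w$. Lemma 5 now gives privacy and accuracy with $n=O(a_0+a_1k\log(4a_1))$. Since $\log(4a_1)\le C\Lambda$, this is the stated sample size.

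*Item 2.* We replace $\operatorname{mn}$ with a selection rule that tolerates small errors. Let $\zeta=\min\{r,\sqrt{\alpha/(2H)}\}$, and let $\mathcal N\subset\mathbb B(r)$ be a $\zeta$-net of that ball with at most $(3r/\zeta)^d$ points.

Before reading the data, draw independent exponential variables $(\omega_z)_{z\in\mathcal N}$ with mean $\sigma=\zeta/\log(4|\mathcal N|/\beta)$. Put

$$t=\beta\sigma/4,\qquad\eta=\min\{\ell,t\}/(9\kappa^2).$$

The estimator returns the first maximizer over $\mathcal N$ of $\omega_z-\operatorname{dist}(z,G)$, or $0$ if $G$ is empty. Apply Algorithm 3 to this estimator. The result is private for every value of $\omega$.

Let $z^\star$ maximize $\omega_z-\operatorname{dist}(z,\mathcal X^\star)$. Each of the following events has probability at least $1-\beta/4$.

- All the $\omega_z$ are at most $\zeta$. Some point of $\mathcal N$ is within $\zeta$ of $\mathcal X^\star$, so in this case $\operatorname{dist}(z^\star,\mathcal X^\star)\le2\zeta$ and $f(z^\star)\le\alpha$.
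- The point $z^\star$ beats all others by more than $t$. Indeed, $\mathbb P(\omega_z>s+t)\ge e^{-t/\sigma}\mathbb P(\omega_z>s)$ for every real $s$. Conditioning on the other variables and summing over $z$ shows that the event has probability at least $e^{-t/\sigma}$.

Fix $\omega$ in both events, and let $w$ be a point of $\mathcal X^\star$ nearest to $z^\star$. Then $\|w\|\le3r$. Under (7), replacing $\mathcal X^\star$ with $G$ raises each score by at most $8\kappa^2\eta$ and lowers the score of $z^\star$ by at most $\eta$. These changes total at most $t$, so the estimator returns $z^\star$. By Lemma 5, so does Algorithm 3, except with probability $\beta/2$.

Finally, Algorithm 2 makes at most $n2^n$ queries over all subsets. The runs of Algorithm 1 need only the derivatives of each sample at each point of $\Gamma$. This takes $n|\Gamma|$ queries, and we may choose $|\Gamma|\le(54\kappa r/\eta)^d=e^{\widetilde O(d)}$. ∎

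## D Proofs from Section 5

### D.1 Proof of Proposition 2

For $s\subset[d]$, let $F(x;s)=\frac H2\sum_{i\in s}(x_i-x_i^\star)^2$. If each coordinate belongs to $S$ with probability $1/\kappa$, then $f(x)=\frac\lambda2\|x-x^\star\|^2$. The problem lies in $\mathcal P$ whenever $\|x^\star\|\le r$.

First, include the coordinates independently, and draw $x^\star$ uniformly from $\{\pm r/\sqrt d\}^d$. A given coordinate is missed by all samples with probability $p=(1-1/\kappa)^n\ge e^{-2n/\kappa}$. The algorithm must guess the sign of each missed coordinate, so it succeeds with probability at most $(1-p/2)^d$. Success probability $1/2$ therefore forces $n\ge\frac\kappa2\log(d/2)$.

Second, let $S=[d]$ with probability $1/\kappa$, and $S=\emptyset$ otherwise. Choose $x^\star\in\mathbb B(r)$ that is not an atom of the algorithm's output on the dataset of zero functions. By (5),

$$\frac12\le\frac\delta\varepsilon\,e^{2\varepsilon n/\kappa}.$$

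Since $\delta\le\varepsilon^2/4$, this gives $n\ge\kappa\log(1/\delta)/(4\varepsilon)$. The two bounds together prove the proposition. ∎
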